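# A Short Proof of Factorization and Modularity for Single World Intervention Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central result of Richardson and Robins (2013): under single-world independence, the counterfactuals for any intervention factorize according to the Single World Intervention Graph (SWIG), with factors taken from the factual distribution. The counterfactuals are the unique solution of a triangular system of random equations. Checking a proposed solution involves only one world, and in that world the equations are independent. The proof needs no induction over graphs, no d-separation and no positivity assumption.

We also give a short proof, under the original hypotheses, of their necessary and sufficient condition for the g-formula with hidden variables. Finally, we show that factorization can fail for continuous variables, and that a continuity condition restores it.

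## 1 Introduction

A causal directed acyclic graph (DAG) has factual variables as its nodes, whereas conditions for identifying a causal effect usually concern counterfactual variables. Richardson and Robins (2013), hereafter RR, connected the two by splitting each treatment node into a random half and a fixed half. The resulting graph is the SWIG.

### The results to be proved

The main theorem of RR (their Propositions 11 and 16) concerns the Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) model of Robins (1986). It asserts two properties for every intervention:

- *Factorization*: the counterfactual distribution factorizes according to the SWIG.
- *Modularity*: each factor equals a conditional distribution of the factual variables.

From these properties RR derive a second principal result, their Theorem 22, which says exactly when the g-formula is valid in the presence of hidden variables. We prove both results from the definitions, as Theorems 3 and 6 below.[1]

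[1] We do not treat dynamic regimes. RR's Theorem 31, on regimes that depend on the natural value of treatment, has been disproved by Stoltenberg et al. (2026).

### Earlier proofs

RR (Appendix B.1) prove factorization by downward induction on the set of treatments. Each step selects a suitable vertex, compares the edges and labels of two SWIGs, and transfers conditional distributions between them using the Markov property and recursive substitution. Modularity follows by iterating the transfer. Shpitser and Tchetgen Tchetgen (2016) refer to RR for the proof.

Richardson and Robins (2023) give a second derivation, from a local Markov property and a distributional form of consistency. It passes through their Lemmas 3–6, 8 and 9, and also contains a downward induction. Zhao (2025) extends the Markov property to mixed graphs, which we do not consider.

RR's proof of Theorem 22 uses seven lemmas (49–55). It constructs a g-formula involving the hidden variables and then collapses it to the observed ones. They also reproduce a shorter argument of Robins (1987) as their Theorem 56. That argument assumes consistency, and RR remark that a coupling could remove the assumption.

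### What is borrowed and what is simplified

The closest antecedent of our main argument is due to Correa, Lee and Bareinboim (2021). For structural causal models, their Theorem 2 rewrites the probability of an ancestral set of counterfactual events in terms of one-step-ahead counterfactuals, by repeated use of composition and exclusion restrictions. This is essentially the first equality in (10) below. Their Theorem 3 then factorizes the probability in a model with independent exogenous variables.

We observe that this equality only expresses the uniqueness of the solution of a system of equations. We also observe that, for a single intervention, its right side lies in a single world, even when the natural values of the treatments are retained. Thus the weaker FFRCISTG assumption applies to it directly.

The other ingredients are also known. Viewing counterfactuals as solutions of equations is standard (Pearl, 2009, §7.1), as is Lemma 4 (see Lauritzen, 1996, §3.2.2). Lemma 7 is a form of RR's Lemmas 49 and 50, and the backward recursion in §4 is that of Robins (1987). We prove each of these where it is used. Our contribution is the shorter route:

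- Factorization and modularity come from one product formula, obtained directly for the intervention of interest.
- The same formula gives the 2023 version of the theorem in a few lines.
- For the g-formula criterion, hidden variables are summed out once, at the start. One identity then gives both necessity and sufficiency, without a collapse lemma or a coupling.

## 2 A Motivating Example

Consider the complete DAG on $Z, M, Y$, in that order. The FFRCISTG assumption is that $Z$, $M(z)$ and $Y(z,m)$ are mutually independent for each pair $(z,m)$. Suppose that we set $M$ to $\tilde m$. On the event $Z=z$ we have $M=M(z)$ and $Y(\tilde m)=Y(z,\tilde m)$, so

$$
\begin{aligned}
\Pr(Z=z,\,M=m,\,Y(\tilde m)=y)
&=\Pr(Z=z,\,M(z)=m,\,Y(z,\tilde m)=y)\\
&=\Pr(Z=z)\,\Pr(M(z)=m)\,\Pr(Y(z,\tilde m)=y).
\end{aligned}\tag{1}
$$

The last factor does not involve $m$, which is the factorization. Without an intervention the same calculation gives the same three factors, with $m$ in place of $\tilde m$, which is modularity.

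### Why one world suffices

Two values of $M$ occur in (1), but only $\tilde m$ is used as the *argument* of a counterfactual. All three variables therefore belong to the world $(z,\tilde m)$.

In contrast, the nested counterfactual $Y(z',M(z))$ leads to the events $\{M(z)=m,\ Y(z',m)=y\}$. When $z\ne z'$, two values of $Z$ are used as arguments, and the FFRCISTG assumption does not apply.

### Overview

Section 3 carries out (1) for an arbitrary graph. Section 4 treats the g-formula with hidden variables, and Section 5 treats uncountable state spaces. Appendix A reconciles our notation with RR's node labels. Appendix B proves the extension stated in Section 5.

## 3 Factorization and modularity

### 3.1 Definition of the model

Let $\mathcal G$ be a DAG with vertices $1,\dots,n$, numbered so that the parents $\mathrm{pa}(i)$ of $i$ precede $i$. Until Section 5, each state space $\mathfrak X_i$ is finite or countable.[2] Put $\mathfrak X=\prod_i\mathfrak X_i$, and let subscripts denote subvectors.

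[2] RR work with probabilities of individual values and sums over them. Shpitser, Richardson and Robins (2020) assume finite state spaces explicitly. Section 5.1 shows that some restriction is necessary.

An *intervention* is an assignment $\mathbf a$ of values to a set $\mathbf A$ of vertices. For $\mathbf v\in\mathfrak X$, let $\mathbf v^{\mathbf a}$ be $\mathbf v$ with its $\mathbf A$-coordinates overwritten by $\mathbf a$.

**Definition 1** (FFRCISTG model). *For each $i$ and each $\mathbf x\in\mathfrak X_{\mathrm{pa}(i)}$ there is an $\mathfrak X_i$-valued random variable $f_i(\mathbf x)$, the one-step-ahead counterfactual. These variables are defined on a common probability space.*

(i) *The counterfactuals $\mathbb V(\mathbf a)=(V_1(\mathbf a),\dots,V_n(\mathbf a))$ are defined successively by*

$$
V_i(\mathbf a)=f_i\big(\mathbf a_{\mathrm{pa}(i)\cap\mathbf A},\ \mathbb V_{\mathrm{pa}(i)\setminus\mathbf A}(\mathbf a)\big).\tag{2}
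$$

*The factual vector $\mathbf V$ is the case $\mathbf A=\emptyset$.*

(ii) *For every $\mathbf x\in\mathfrak X$,*

$$
f_1(\mathbf x_{\mathrm{pa}(1)}),\ \dots,\ f_n(\mathbf x_{\mathrm{pa}(n)})\quad\text{are mutually independent.}\tag{3}
$$

These are Definitions 1 and 2 of RR. Note that (2) also applies to $i\in\mathbf A$, for which $V_i(\mathbf a)$ is the natural value of treatment. We write $P_{\mathbf a}$ for the distribution of $\mathbb V(\mathbf a)$ and $P$ for that of $\mathbf V$.

In the SWIG $\mathcal G(\mathbf a)$, the random parents of the random node $i$ are $\mathrm{pa}(i)\setminus\mathbf A$; see Appendix A. The two properties therefore read as follows.

**Definition 2** (Factorization and Modularity). *A distribution $Q$ on $\mathfrak X$* factorizes *according to $\mathcal G(\mathbf a)$ if*

$$
Q(\mathbf v)=\prod_{i=1}^n Q(v_i\mid\mathbf v_{\mathrm{pa}(i)\setminus\mathbf A})\tag{4}
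$$

*wherever the product is defined. Factorization according to $\mathcal G$ is the case $\mathbf A=\emptyset$. The pair $(P,Q)$ obeys* modularity *if, for every $i$,*

$$
Q(v_i\mid\mathbf v_{\mathrm{pa}(i)\setminus\mathbf A})=P(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)})\tag{5}
$$

*wherever both conditional probabilities are defined.*

As in RR, a product with a zero factor is zero, even if other factors are undefined.

### 3.2 The main theorem

**Theorem 3** (RR, Propositions 11 and 16). *Under the FFRCISTG model, for every intervention $\mathbf a$, the distribution $P_{\mathbf a}$ factorizes according to $\mathcal G(\mathbf a)$ and $(P,P_{\mathbf a})$ obeys modularity. Moreover,*

$$
P_{\mathbf a}(\mathbf v)=\prod_{i=1}^n P(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)})\tag{6}
$$

*wherever the product is defined.*

Equation (6) is the extended g-formula of Robins et al. (2004).

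We first recall how to read conditional distributions from a product. A *kernel* $\kappa_i$ specifies a distribution $\kappa_i(\cdot\mid\mathbf x)$ on $\mathfrak X_i$ for each $\mathbf x\in\mathfrak X_{\mathrm{pa}(i)}$.

**Lemma 4.** *For any kernels $\kappa_1,\dots,\kappa_n$, the product $\pi_{\mathbf a}(\mathbf v)\equiv\prod_i\kappa_i(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)})$ is a distribution, with margins*

$$
\pi_{\mathbf a}(\mathbf v_{\le i})=\prod_{j\le i}\kappa_j(v_j\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(j)}).\tag{7}
$$

*Further, wherever the left side is defined,*

$$
\pi_{\mathbf a}(v_i\mid\mathbf v_{\mathrm{pa}(i)\setminus\mathbf A})=\kappa_i(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)}).\tag{8}
$$

*Proof:* Sum over $v_n,v_{n-1},\dots$ in turn. Each variable occurs only in the last remaining factor, which sums to one. This gives (7) and total mass one.

By (7), $\pi_{\mathbf a}(\mathbf v_{\le i})=\pi_{\mathbf a}(\mathbf v_{<i})\,\kappa_i(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)})$. The kernel does not involve the coordinates of $\mathbf v_{<i}$ outside $\mathrm{pa}(i)\setminus\mathbf A$. Summing over these coordinates and dividing gives (8). □

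*Proof of Theorem 3:* Consider the random system of equations

$$
v_i=f_i(\mathbf v^{\mathbf a}_{\mathrm{pa}(i)}),\qquad i=1,\dots,n.\tag{9}
$$

Each equation determines $v_i$ from earlier coordinates, so the system has exactly one solution. By (2) that solution is $\mathbb V(\mathbf a)$. Hence, for a fixed $\mathbf v$, the event $\mathbb V(\mathbf a)=\mathbf v$ is the event that $\mathbf v$ satisfies (9).

Let $\kappa_i(\cdot\mid\mathbf x)$ be the distribution of $f_i(\mathbf x)$. Applying (3) at the single point $\mathbf v^{\mathbf a}$ gives

$$
P_{\mathbf a}(\mathbf v)
=\Pr\big(f_i(\mathbf v^{\mathbf a}_{\mathrm{pa}(i)})=v_i\text{ for all }i\big)
=\prod_{i=1}^n\kappa_i(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)}).\tag{10}
$$

The kernels do not depend on the intervention. Thus (8), applied to $\mathbf a$ and to the empty intervention, gives

$$
P_{\mathbf a}(v_i\mid\mathbf v_{\mathrm{pa}(i)\setminus\mathbf A})
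=\kappa_i(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)})
=P(v_i\mid\mathbf v^{\mathbf a}_{\mathrm{pa}(i)}),\tag{11}
$$

where each equality holds whenever its conditional probability is defined. This is modularity.

Substituting the left or right member of (11) into (10) gives (4) or (6), respectively. If either product has a zero factor, the corresponding kernel in (10) is zero, so the equality holds in that case too. □

As in RR, one may now read independences from the SWIG, since in a distribution that factorizes according to a DAG, d-separation implies conditional independence (Lauritzen, 1996, Theorem 3.27).

### 3.3 Restricted interventions

Richardson and Robins (2023) allow interventions only within a set $\mathbf T$ of vertices, and make assumptions only about distributions. Conditions (i) and (ii) below are their Definitions 2 and 7.

**Proposition 5.** *Let a distribution $P_{\mathbf a}$ on $\mathfrak X$ be given for every assignment $\mathbf a$ to every $\mathbf A\subseteq\mathbf T$, with $P$ denoting the case $\mathbf A=\emptyset$. Suppose that:*

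(i) *$P_{\mathbf a}(\mathbf v)=P_{(\mathbf a,v_j)}(\mathbf v)$ for all $\mathbf a$, $\mathbf v$ and $j\in\mathbf T\setminus\mathbf A$;*

(ii) *for assignments $\mathbf t$ to all of $\mathbf T$, the probability $P_{\mathbf t}(v_i\mid\mathbf v_{<i})$, where defined, depends on $(\mathbf t,\mathbf v_{<i})$ only through $\mathbf v^{\mathbf t}_{\mathrm{pa}(i)}$.*

*Then the conclusions of Theorem 3 hold for every $\mathbf A\subseteq\mathbf T$.*

*Proof:* Condition (ii) specifies kernels $\kappa_i$, which we complete arbitrarily where it specifies nothing. The chain rule gives $P_{\mathbf t}=\pi_{\mathbf t}$. (If $P_{\mathbf t}(\mathbf v)=0$, the first $i$ with $P_{\mathbf t}(\mathbf v_{\le i})=0$ supplies a zero factor.)

Given $\mathbf a$ and $\mathbf v$, put $\mathbf t=(\mathbf a,\mathbf v_{\mathbf T\setminus\mathbf A})$, so that $\mathbf v^{\mathbf t}=\mathbf v^{\mathbf a}$. Repeated use of (i) gives $P_{\mathbf a}(\mathbf v)=P_{\mathbf t}(\mathbf v)=\pi_{\mathbf a}(\mathbf v)$. This is the product formula (10), and the proof finishes as before. □

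By (7), conditioning on all predecessors gives the same kernels. We thus also recover Theorems 10 and 11 of that paper.

## 4 The g-formula with hidden variables

### 4.1 The general setting

In this section $P$ and $Q$ denote the distributions of vectors $\mathbf V$ and $\mathbb V(\mathbf a)$. We no longer assume Definition 1, or even consistency.

Suppose that the observed variables occur in our topological ordering as

$$
L_1,A_1,\dots,L_K,A_K,Y,
$$

and that $\mathbf a=(a_1,\dots,a_K)$ assigns values to $A_1,\dots,A_K$. Each entry may be a block of variables, and hidden variables may occur anywhere in the ordering. Overbars denote histories, as in $\bar l_m=(l_1,\dots,l_m)$. Define the following subsets of $\mathfrak X$, suppressing their dependence on $\bar l_m$:

$$
E_m=\{\bar L_m=\bar l_m,\ \bar A_{m-1}=\bar a_{m-1}\},\qquad
F_m=E_m\cap\{A_m=a_m\},
$$

with $E_0=F_0=\mathfrak X$. In words, $E_m$ and $F_m$ record the history just before and just after the $m$th treatment.

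Call $\bar l_m$ *possible* if $P(E_m)>0$. We make RR's standing positivity assumption:[3]

$$
P(E_m)>0\ \Rightarrow\ P(F_m)>0.\tag{12}
$$

For a possible history $\bar l_m$, the g-formula is

$$
b_m(y\mid\bar l_m)=\sum_{l_{m+1},\dots,l_K}P(Y=y\mid F_K)\prod_{j=m+1}^K P(E_j\mid F_{j-1}).\tag{13}
$$

Here and below, sums run over possible histories. Every omitted term has a zero factor.

[3] This is the form that RR give after their Theorem 65. Their display (43), imposed to make the g-formula well-defined, conditions on $\bar L_{m-1}$ rather than $\bar L_m$. Nothing is lost by using (12): if it fails, the g-formula for $m=0$ has a term with an undefined factor and no zero factor.

**Theorem 6** (RR, Theorem 22). *Suppose that $P$ and $Q$ factorize according to $\mathcal G$ and $\mathcal G(\mathbf a)$ respectively, and obey modularity. Then*

$$
Q(Y=y\mid E_m)=b_m(y\mid\bar l_m)\tag{14}
$$

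*for $m=0,\dots,K$, all $y$ and all possible $\bar l_m$, if and only if, for $m=1,\dots,K$,*

$$
Y(\mathbf a)\perp\!\!\!\perp I\big(A_m(\mathbf a)=a_m\big)\ \big|\ \bar L_m(\mathbf a),\ \bar A_{m-1}(\mathbf a)=\bar a_{m-1}.\tag{15}
$$

### 4.2 Proof of the criterion

The graph is used only to show that the two distributions agree as long as the natural treatments follow $\mathbf a$.

**Lemma 7.** *Under the hypotheses of Theorem 6, $P$ and $Q$ agree on each of the events $E_m$, $F_m$ and $F_K\cap\{Y=y\}$.*

*Proof:* Define $\kappa_i(\cdot\mid\mathbf x)$ to be $P(\cdot\mid\mathbf x)$ when this is defined. If $\mathbf x$ agrees with $\mathbf a$ on $\mathrm{pa}(i)\cap\mathbf A$, also set it equal to $Q(\cdot\mid\mathbf x_{\mathrm{pa}(i)\setminus\mathbf A})$ when that is defined. By modularity these prescriptions do not conflict. Complete the kernels arbitrarily.

By factorization, $Q=\pi_{\mathbf a}$ on the support of $Q$. Both have total mass one, so $Q=\pi_{\mathbf a}$ everywhere. Likewise $P=\pi_\emptyset$. Hence (7) gives $P(\mathbf v_{\le i})=Q(\mathbf v_{\le i})$ whenever the treatment coordinates of $\mathbf v_{\le i}$ agree with $\mathbf a$. Each listed event is a disjoint union of events specifying such an initial segment. □

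In particular, the possible histories are exactly those for which the left side of (14) is defined.

*Proof of Theorem 6:* Regard $b_m$ and

$$
u_m=Q(Y=y\mid E_m),\qquad w_m=Q(Y=y\mid F_m)
$$

as functions of $y$ and a possible history. Statement (14) says that $u_m=b_m$ for all $m$. Since $Q(F_m)=P(F_m)>0$, statement (15) says that $u_m=w_m$ for all $m$, the case $m=0$ being automatic.

Lemma 7 gives $w_K=b_K$. For $m<K$, the law of total probability and Lemma 7 give $w_m=\sum_{l_{m+1}}u_{m+1}P(E_{m+1}\mid F_m)$. By (13), $b_m$ is the same average of $b_{m+1}$. Therefore

$$
w_K-b_K=0,\qquad
w_m-b_m=\sum_{l_{m+1}}(u_{m+1}-b_{m+1})\,P(E_{m+1}\mid F_m).\tag{16}
$$

If $u=b$, then (16) gives $w=b=u$. If $u=w$, then (16) gives $u_m=b_m$ successively for $m=K,K-1,\dots,0$. □

## 5 Uncountable state spaces

RR's footnote 25 allows a variable to have uncountably many one-step-ahead counterfactuals. It is therefore natural to ask whether Theorem 3 remains true with conditional distributions in place of conditional probabilities. The answer is no, unless a further condition is imposed.

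Difficulties with null sets, and their repair by continuity, are familiar from Gill and Robins (2001). Their continuity conditions concern conditional distributions, whereas ours concerns the functions $f_i$.

### 5.1 Example: failure of factorization

Take the graph $M\leftarrow Z\rightarrow Y$. Let $Z$ be uniform on $[0,1]$, let $U$ be an independent Bernoulli$(1/2)$ variable, and put

$$
M(z)=Y(z)=U\cdot I(Z=z).
$$

For each $z$, both counterfactuals vanish almost surely, so (3) holds. However, recursive substitution gives $M=Y=U$. Thus $M$ and $Y$ are dependent given $Z$, and even the factual distribution fails to factorize. In addition, $\Pr(Y=1\mid Z)=1/2$ almost surely, while $\Pr(Y(z)=1)=0$ for every $z$.

### 5.2 Factorization under continuity

Let each $\mathfrak X_i$ be a separable metric space with its Borel $\sigma$-field. Assume Definition 1, with $f_i(\mathbf x)$ jointly measurable in $\mathbf x$ and the sample point. As before, $\kappa_i(\cdot\mid\mathbf x)$ is the distribution of $f_i(\mathbf x)$.

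**Proposition 8.** *Fix $\mathbf a$ and write $\mathbf W=\mathbb V(\mathbf a)$. Suppose that each random function $f_i$ is*

(i) *almost surely continuous at $\mathbf x$, for each fixed $\mathbf x$; and*

(ii) *almost surely continuous at the random point $\mathbf W^{\mathbf a}_{\mathrm{pa}(i)}$.*

*Then, for every $i$, $\kappa_i(\cdot\mid\mathbf W^{\mathbf a}_{\mathrm{pa}(i)})$ is a conditional distribution of $W_i$ given $\mathbf W_{<i}$.*

The proof is in Appendix B. In words, the product formula (10) holds for kernels. This gives factorization, and it gives modularity when the hypotheses also hold for the empty intervention.

Both conditions hold if the $f_i$ have continuous sample paths. In particular they are automatic for countable spaces with the discrete metric. The example in §5.1 satisfies (i) and violates (ii).

## A Graphs and node labels

To form $\mathcal G(\mathbf a)$, replace each $j\in\mathbf A$ by a random node, which keeps the edges into $j$, and a fixed node $a_j$, which keeps the edges out of $j$. All other vertices remain random. The random parents of the random node $i$ are thus $\mathrm{pa}(i)\setminus\mathbf A$.

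RR label this node $V_i(\mathbf a_{\mathbf S_i})$, where $\mathbf S_i\subseteq\mathbf A$ indexes its fixed ancestors. These sets satisfy

$$
\mathbf S_i=(\mathrm{pa}(i)\cap\mathbf A)\ \cup\bigcup_{j\in\mathrm{pa}(i)\setminus\mathbf A}\mathbf S_j .
$$

Taking $\mathbf B=\mathbf S_i$ in the next lemma shows that their label and our $V_i(\mathbf a)$ denote the same random variable.

**Lemma 9.** *If $\mathbf S_i\subseteq\mathbf B\subseteq\mathbf A$, then $V_i(\mathbf a_{\mathbf B})=V_i(\mathbf a)$.*

*Proof:* We use induction on $i$. The hypothesis gives $\mathrm{pa}(i)\cap\mathbf B=\mathrm{pa}(i)\cap\mathbf A$. Every other parent $j$ has $\mathbf S_j\subseteq\mathbf S_i\subseteq\mathbf B$, so $V_j(\mathbf a_{\mathbf B})=V_j(\mathbf a)$. Hence (2) evaluates $f_i$ at the same point under both interventions. □

## B Proof of Proposition 8

We round the arguments of the $f_i$, repeat the argument for (10), and pass to the limit.

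Fix a positive integer $N$. For $j\notin\mathbf A$, choose a dense sequence in $\mathfrak X_j$, and let $r_j$ map each point to the first member of the sequence at distance less than $1/N$. For $j\in\mathbf A$, let $r_j\equiv a_j$. Each $r_j$ is measurable and has countable range. With $r$ acting coordinatewise, define successively

$$
Z_i=f_i\big(r(\mathbf Z)_{\mathrm{pa}(i)}\big).
$$

Let $C_1,\dots,C_i$ be Borel sets such that, for each $j<i$, the map $r_j$ takes a single value $x_j$ on $C_j$. For $j\le i$, once $Z_1,\dots,Z_{j-1}$ lie in their respective sets, we have $Z_j=f_j(\mathbf x_{\mathrm{pa}(j)})$. Consequently

$$
\{Z_j\in C_j\text{ for all }j\le i\}=\{f_j(\mathbf x_{\mathrm{pa}(j)})\in C_j\text{ for all }j\le i\},
$$

and the same identity holds with $i-1$ in place of $i$. Writing $C=C_1\times\dots\times C_{i-1}$, we obtain from (3)

$$
\Pr(\mathbf Z_{<i}\in C,\ Z_i\in C_i)=\Pr(\mathbf Z_{<i}\in C)\,\kappa_i(C_i\mid\mathbf x_{\mathrm{pa}(i)}).
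$$

Every Borel rectangle is a countable disjoint union of such sets $C$, and rectangles determine finite measures on the product space. Hence $\kappa_i(\cdot\mid r(\mathbf Z)_{\mathrm{pa}(i)})$ is a conditional distribution of $Z_i$ given $\mathbf Z_{<i}$. For bounded, continuous, nonnegative functions $h$ and $\phi$, it follows that

$$
E\big[h(\mathbf Z_{<i})\,\phi(Z_i)\big]
=E\big[h(\mathbf Z_{<i})\,\psi\big(r(\mathbf Z)_{\mathrm{pa}(i)}\big)\big],
\qquad \psi(\mathbf x)\equiv E\big[\phi(f_i(\mathbf x))\big].\tag{17}
$$

By (i) and dominated convergence, $\psi$ is continuous.

Now let $N\to\infty$. If $\mathbf Z_{<j}\to\mathbf W_{<j}$ almost surely, then $r(\mathbf Z)_{\mathrm{pa}(j)}\to\mathbf W^{\mathbf a}_{\mathrm{pa}(j)}$, and (ii) gives $Z_j\to W_j$ almost surely. By induction this holds for all $j$. Dominated convergence in (17) yields

$$
E\big[h(\mathbf W_{<i})\,\phi(W_i)\big]
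=E\Big[h(\mathbf W_{<i})\int\phi(v)\,\kappa_i\big(dv\mid\mathbf W^{\mathbf a}_{\mathrm{pa}(i)}\big)\Big].
$$

Finite Borel measures on a metric space are determined by the integrals of bounded continuous functions. We may therefore replace first $h$, and then $\phi$, by indicators of Borel sets. This proves the proposition. □
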